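# The Hill estimator of the centre exponent after nonconvex $L_p$ regression with smooth errors

Claude

*Autonomous unpublished manuscript*

**Abstract** Lai and Lee (2013) estimate the centre exponent $\zeta$ of a regression error distribution by applying Hill's estimator to the $k$ smallest $L_p$ residuals. They test $\zeta=1$ using $p<1$ and a normal approximation, a case which their theory leaves out. We find the null distribution in this case. We assume bounded covariates of fixed dimension $d$ and a smooth, symmetric, unimodal error density. We take the global $L_p$ minimizer with $0<p<1$, discard its zero residuals, and let $k\propto n^\Delta$. The standardized estimator is asymptotically $N(0,1)$ if $(2-2p)/(3-2p)<\Delta<4/5$. Below this range, for $p\ne1/2$, it converges to a different law, which depends on neither $\Delta$ nor the error density. The mean of this law is strictly negative, and has exact order $d^{1/2}$ for covariates of bounded kurtosis. Thus the fit itself creates evidence of a pole in the error density.

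**Keywords** Centre exponent · Fractional Gaussian field · Hill estimator · $L_p$ estimator · Residuals

## 1 Introduction

Let $Y_i=X_i^\top\beta_0+U_i$, $i=1,\dots,n$, where the covariates $X_i\in\mathbb R^d$ form a random sample from $F_X$ and the errors $U_i$ form an independent random sample from a symmetric distribution. The centre exponent $\zeta$ is the index of regular variation of $\mathbb P(|U_1|\le u)$ as $u\downarrow0$. A density which is continuous and positive at 0 has $\zeta=1$, while $\zeta<1$ indicates a pole.

Lai and Lee (2013) estimate $\zeta$ by applying the estimator of Hill (1975) to reciprocals of the $k$ smallest absolute $L_p$ residuals. Their full-sample method relies on allowing $p<1$, since for $1\ne\zeta<2$ such fits can converge faster than least squares (Lai and Lee 2005). A principal use of the estimator is to test $\zeta=1$. However, the lemma on which their normal limit rests omits the combination $p<1=\zeta$. We therefore ask: what is the distribution of the estimator when the errors are perfectly regular and the fit is nonconvex?

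Limit theorems for residual-based tail estimators usually show that the residuals can be replaced by the errors; see Resnick and Stărică (1997) and Girard et al. (2021). That is impossible here for small $k$. The residuals in use have size $k/n$, which may be far smaller than the error of the fit. Mammen (1996) shows that a fit can bias the residual distribution when the dimension grows, but the effect studied here occurs already for $d=1$.

We show that there is a transition at $k=n^{(2-2p)/(3-2p)}$. Under the smoothness assumptions of Sect. 2, the normal approximation is correct above this value and below the usual bias threshold $n^{4/5}$. Below it, for $p\neq1/2$, the approximation fails for every polynomially growing $k$. Global minimization selects a hyperplane with an excess of observations nearby, and the excess has the same order as the sampling fluctuation at every such scale.

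The limit is described by a Gaussian field seen from its minimum. For Brownian motion this description leads to Bessel processes (Asmussen et al. 1995). Groeneboom et al. (1999) condition integrated Brownian motion to be positive, and Aurzada et al. (2020) study a penalized fractional Brownian motion. The closest result known to us is that of Mönch (2026). He obtains the local limit of one-parameter fractional Brownian motion at its extremum for Hurst index $H<1/2$, and identifies it as a limit of conditioned laws. We need anisotropic $d$-parameter fields with $1/2<H<3/2$, so we construct the limit directly.

Section 2 states the results and Sect. 3 draws their consequences for testing. Section 4 lists what remains open. Proofs are given in the Appendix.

## 2 Theory

We fix $0<p<1$ and assume the following.

- **(A1)** $|X_1|\le C_X$ for a constant $C_X$, and $\mathbb EX_1X_1^\top$ is nonsingular.
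- **(A2)** $U_1$ has an even density $f$ which is nonincreasing on $[0,\infty)$ and has bounded first and second derivatives.

Condition (A2) implies $\zeta=1$ and covers normal, logistic and Student errors. Residuals are invariant under linear reparametrization, so we take $\mathbb EX_1X_1^\top$ to be the identity. Write $K=\sup_{|t|=1}\mathbb E(X_1^\top t)^4$ for the kurtosis of the design.

Let $\hat\beta$ be a measurable global minimizer of $\sum_i|Y_i-X_i^\top\beta|^p$. If the design has full rank, the covariates of the observations with zero residual span $\mathbb R^d$. Otherwise the criterion would be strictly concave near $\hat\beta$ along a line orthogonal to them. Hence, with probability tending to one, exactly $d$ residuals vanish. They must be discarded, or the Hill estimator equals 0. With $R_1\le R_2\le\cdots$ denoting the nonzero absolute residuals, define
$$\hat\zeta=k\Big\{\sum_{i=1}^k\log(R_{k+1}/R_i)\Big\}^{-1}.$$

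To describe the limit, put
$$H=p+\tfrac12,\qquad \Delta_p=\frac{2-2p}{3-2p},\qquad g(u)=2^{-1/2}(1+\log|u|)\mathbf 1\{|u|\le1\},$$
$$\phi_t(u,x)=|u-x^\top t|^p-|u|^p,\qquad \psi(u,x)=-p\,\mathrm{sgn}(u)|u|^{p-1}x .$$
Let $\phi_t^\circ=\phi_t$ if $p<1/2$, and $\phi^\circ_t=\phi_t-t^\top\psi$ if $p>1/2$. Let $\xi$ be Gaussian white noise on $\mathcal H=L^2(\mathrm du\otimes F_X)$, so that $\xi(g)\sim N(0,1)$. The field $Z(t)=\xi(\phi_t^\circ)$ is continuous and self-similar with index $H$. For integers $T\geq1$ define
$$\mathcal A_T=\{Z(t)\ge0\text{ whenever }2^{-T}\le|t|\le2^{T+1}\}.$$

**Theorem 1** *Assume* (A1), (A2), $0<p<1$ *and* $k\propto n^\Delta$.

(i) *If $\Delta_p<\Delta<4/5$, then $k^{1/2}(\hat\zeta-1)$ converges in distribution to $N(0,1)$.*

(ii) *If $p\ne1/2$, the conditional law of $\xi(g)$ given $\mathcal A_T$ has a weak limit $\mathcal L=\mathcal L(p,F_X)$ as $T\to\infty$. If also $0<\Delta<\Delta_p$, then $k^{1/2}(\hat\zeta-1)$ converges in distribution to $\mathcal L$.*

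The threshold has a simple interpretation. Over a displacement of $\beta$ of size $k/n$, the curvature of the expected criterion contributes $n(k/n)^2$. The nonlinear part of its random fluctuation contributes $k^{1/2}(k/n)^p$. These balance at $k=n^{\Delta_p}$. For smaller $k$ the curvature is negligible, so the fluctuation must by itself keep the criterion above its minimum. The next theorem measures the effect of this constraint.

**Theorem 2** *Assume* (A1), *$0<p<1$ and $p\neq1/2$. Let $\Xi$ have law $\mathcal L$ and put $b=-\mathbb E\,\Xi$. There are $c_1,c_2>0$, depending only on $p$ and $K$, such that*
$$c_1d^{1/2}\le b\le c_2d^{1/2}.$$
*Moreover, $\mathbb E\exp\{a(\Xi+b)\}\le\exp(a^2/2)$ for all real $a$.*

In particular, $\mathcal L$ is never $N(0,1)$, even in the location model. The estimator remains $k^{1/2}$-consistent, but its limit is displaced by $b$ nominal standard errors in the direction of a pole.

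## 3 Consequences for testing

The portmanteau theorem and Chernoff's bound give the following.

**Corollary 1** *Under the conditions of Theorem* 1(ii), *for every real $z$,*
$$\liminf_{n\to\infty}\mathbb P\{k^{1/2}(\hat\zeta-1)<-z\}\ge1-\exp\{-(c_1d^{1/2}-z)_+^2/2\}.$$

Thus, for fixed $p$ and bounded $K$, the asymptotic size of the normal test of $\zeta=1$ against $\zeta<1$ tends to one as $d$ increases, at any nominal level. Here $n\to\infty$ is taken first.

The affected range includes natural tuning choices. With the constants used in their simulations and a current estimate equal to 1, Method I of Lai and Lee (2013) selects $p=0.2$ and $\Delta=0.6$, whereas $\Delta_{0.2}=8/13>0.6$. Their three data examples use normal $p$ values with $p=0.66$, $0.15$ and $0.23$. Our results concern fixed tuning and the global minimizer, so they do not supply corrected $p$ values for those small samples.

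Theorem 1 also gives a remedy. Since $\Delta_p<2/3$, any $\Delta\in[2/3,4/5)$ makes the normal test asymptotically exact under (A1) and (A2), for every $p\in(0,1)$.

## 4 Conclusion and discussion

Under smooth errors, the smallest residuals of a nonconvex $L_p$ fit carry a systematic trace of the fitting procedure. We have found the range of $k$ in which the Hill estimator detects this trace, the resulting limit law, and the order of its bias.

We have not treated the boundary $\Delta=\Delta_p$, or the case $p=1/2$ with $\Delta<1/2$. In the latter case neither version of $\phi_t^\circ$ is square integrable. We also have no closed form for $\mathcal L$ or $b$, and we do not claim that $\mathcal L$ lies outside the family of all normal laws.

## 5 Appendix

The letters $C,c$ denote positive constants whose values may change. Unless stated otherwise, they may depend on all fixed parameters. We write $\|\cdot\|$ for the norm of $\mathcal H$ and $\Phi$ for the standard normal distribution function.

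### 5.1 Conditioned white noise

Here $p\ne1/2$. We allow $F_X$ to be replaced by any measure $G$ on $\{|x|\le C_X\}$ of mass at most 2 for which $\int xx^\top\mathrm dG$ has eigenvalues at least $1/2$. Constants are uniform in $G$. Put
$$\alpha=|p-\tfrac12|/2,\quad j(t)=\lfloor\log_2|t|\rfloor,\quad z_t=\phi_t^\circ/|t|^H,\quad e_{j,a}(u)=|u|^{-1/2}2^{-a|\log_2|u|-j|}.$$
The bound $|\phi_t|\le|x^\top t|^p$, and Taylor's formula for $|u|>2C_X|t|$, give
$$|z_t|\le Ce_{j(t),2\alpha}.\tag{1}$$
Regard $\phi_t^\circ$ as an $L^2(\mathrm du)$-valued function of $s=x^\top t$. By scaling, its increments have norm $C|s-s'|^H$ if $p<1/2$, and its derivative has norm $C|s|^{H-1}$ if $p>1/2$. Hence
$$\|\phi_t^\circ-\phi_{t'}^\circ\|\le C|t-t'|^{\min(H,1)},\qquad |t|,|t'|\le4.\tag{2}$$

Let $q$ be the autocorrelation function of $\mathrm{sgn}(u)\mathbf 1\{|u|\le1/2\}$. It equals $1-3|u|$ for $|u|\le1/2$, equals $|u|-1$ for $1/2\le|u|\le1$, and vanishes elsewhere. Its integral is 0 and its Fourier transform $\hat q$ is nonnegative. Since $|u|^p=C\int(1-\cos uy)|y|^{-1-p}\mathrm dy$,
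$$\kappa(s):=\int q(u)(|u-s|^p-|u|^p)\,\mathrm du=C\int\hat q(y)(1-\cos sy)|y|^{-1-p}\,\mathrm dy .$$
This function is continuous, is positive for $s\ne0$, and has a positive limit at infinity. Also $G(|x^\top t|\ge|t|/4)\ge c$. So $q_j(u)=2^{-j/2}q(2^{-j}u)$ satisfies
$$\langle q_j,\phi_t^\circ\rangle=2^{jH}\int\kappa(2^{-j}x^\top t)\,\mathrm dG\ \ge\ c\,2^{jH}\mathbf 1\{|t|\ge2^j\}.\tag{3}$$
When $G=F_X$, the constants in (2) and (3) depend only on $p$ and $K$, by the Hölder and Paley–Zygmund inequalities. Since $|\langle q_j,q_l\rangle|\le C2^{-|j-l|/2}$, we also have, with an absolute constant,
$$\Big\|\sum_ja_jq_j\Big\|^2\le C\sum_ja_j^2.\tag{4}$$

A *system of width $T$* is a countable family of constraints $\xi(v_i)\ge\theta_i$, each assigned an integer level $j_i\in[-T,T]$, such that for a fixed constant $C_0$
$$|v_i|\le C_0e_{j_i,\alpha},\qquad\langle v_i,q_{j_i}\rangle\ge1/C_0,\qquad\langle v_i,q_j\rangle\ge0\quad(|j|\le T).\tag{5}$$
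Write $\mathcal A(s)=\{\xi(v_i)\ge\theta_i+s\text{ for all }i\}$, $\mathcal A=\mathcal A(0)$ and $Q=\sum_{|j|\le T}q_j$. By (1) and (3), $\mathcal A_T$ arises from the system $\xi(z_t)\ge0$, with $t$ rational and level $j(t)$.

**Lemma 1** *For any system of width $T$ and any $r\ge0$,*
$$\Phi^{-1}\{\mathbb P\mathcal A(s+r)\}\ge\Phi^{-1}\{\mathbb P\mathcal A(s)\}-CrT^{1/2}.$$

*Proof* Translation by $C_0rQ$ maps $\mathcal A(s)$ into $\mathcal A(s+r)$. By the Neyman–Pearson lemma, translation by $v$ changes $\Phi^{-1}$ of a Gaussian probability by at most $\|v\|$. Now use (4). ∎

Call $w$ a *test function* if $|w|\le Ce_{0,1/4}$. The bounds below depend on $w$ only through this constant. Both $g$ and $q$ are test functions.

**Lemma 2** *Suppose that two systems of widths at least $2M$, $M\geq1$, have the same constraints at all levels $|j|\le2M$, and that their events $\mathcal A,\mathcal A'$ have probabilities at least $e^{-J}$. For a test function $w$, the laws of $\xi(w)$ given $\mathcal A$ and given $\mathcal A'$ are within $CJ^{1/2}/M$ in quadratic Wasserstein distance. Also $|\mathbb E\{\xi(v)\mid\mathcal A\}|\le(2J)^{1/2}\|v\|$ for $v\in\mathcal H$.*

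The proof localizes the optimality condition of a stochastic control problem. Barashkov and Gubinelli (2023) use a related idea in Euclidean field theory.

*Proof* By dominated convergence we may assume that both systems are finite. Let $(W_s)_{0\le s\le1}$ be cylindrical Brownian motion on $\mathcal H$. For adapted $\mathcal H$-valued drifts put $(y,y')_*=\mathbb E\int_0^1\langle y_s,y'_s\rangle\mathrm ds$. Call $y$ feasible for $\mathcal A$ if $W_1+\int_0^1 y_s\mathrm ds$ satisfies the constraints almost surely. The feasible drifts form a convex set.

We use two facts from Lehec (2013, Proposition 1 and Theorem 4), applied in the span of the $v_i$. First, the relative entropy of $W_1+\int y_s\mathrm ds$ with respect to $W_1$ is at most $\|y\|_*^2/2$. Hence every feasible drift has $\|y\|_*^2\ge-2\log\mathbb P\mathcal A$. Second, Föllmer's drift produces the conditional law given $\mathcal A$ and attains equality. It can be constructed from the given $W$ if its stochastic differential equation has pathwise uniqueness. This holds here, since the coefficient is smooth for $s<1$.

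Let $y,y'$ be these optimal drifts for $\mathcal A,\mathcal A'$. Their norms are at most $(2J)^{1/2}$, which proves the last assertion. By minimality,
$$(y,\tilde y-y)_*\ge0\quad\text{for every $\tilde y$ feasible for }\mathcal A,\tag{6}$$
and likewise for $y'$.

Put $D=y'-y$ and $\chi_l=\min\{1,(2-|l|/M)_+\}$. Let $\chi(u)=\chi_l$ on the shell $2^l\le|u|<2^{l+1}$. At a given time $s$, let $D_l$ be the norm of $D$ restricted to this shell. We have $|\chi_l^2-\chi_j^2|\le2\chi_l|l-j|/M+|l-j|^2/M^2$. By (5), every constraint of level $j$ therefore satisfies
$$|\langle v_i,\chi^2D\rangle-\chi_j^2\langle v_i,D\rangle|\le a_j:=C\sum_l2^{-\alpha|l-j|/2}\Big(\frac{\chi_l}M+\frac1{M^2}\Big)D_l .$$
Let $\gamma=C_0\sum_ja_jq_j$, summed over the width of the first system, and define $\gamma'$ similarly for the second. These processes are adapted. By (4) and Young's inequality,
$$\|\gamma\|_*+\|\gamma'\|_*\le C(\|\chi D\|_*/M+\|D\|_*/M^2).$$

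By (5), the drift $\tilde y=y+\chi^2D+\gamma$ satisfies
$$\langle v_i,\tilde y\rangle\ge(1-\chi_{j_i}^2)\langle v_i,y\rangle+\chi_{j_i}^2\langle v_i,y'\rangle .$$
Since $\chi_{j_i}\neq0$ only for shared constraints, $\tilde y$ is feasible for $\mathcal A$. Similarly $y'-\chi^2D+\gamma'$ is feasible for $\mathcal A'$. Adding the two instances of (6) gives
$$\|\chi D\|_*^2\le(y,\gamma)_*+(y',\gamma')_*\le CJ^{1/2}\big(\|\chi D\|_*/M+J^{1/2}/M^2\big).$$
Thus $\|\chi D\|_*\le CJ^{1/2}/M$. The two coupled values of $\xi(w)$ differ by $\int\langle w,D\rangle\mathrm ds$. Since $\|(1-\chi)w\|\le C2^{-M/4}$, the result follows. ∎

Define
$$\sigma=10\,\mathbb E\sup_{1\le|t|\le2}|Z(t)|/\langle q_0,\phi_t^\circ\rangle .$$
By (2), (3) and Dudley's entropy bound, $\sigma\le C$ uniformly in $G$. For $G=F_X$ the same argument gives $\sigma\le C(p,K)d^{1/2}$.

**Lemma 3** *With an absolute constant $C$,*
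$$\mathbb P(\xi+\sigma Q\in\mathcal A_T)\ge0.9^{2T+1},\qquad-\log\mathbb P\mathcal A_T\le C(1+\sigma)^2T.\tag{7}$$
*For a test function $w$, the law of $\xi(w)$ given $\mathcal A_T$ converges in quadratic Wasserstein distance to a law $\mathcal L_G(w)$, at rate $O(T^{-1/2})$ uniformly in $G$. The map $G\mapsto\mathcal L_G(g)$ is weakly continuous.*

*Proof* By Markov's inequality and self-similarity, each event
$$\{|Z(t)|\le\sigma\langle q_j,\phi_t^\circ\rangle\text{ for }2^j\le|t|\le2^{j+1}\}$$
has probability at least 0.9. Symmetric convex events are positively correlated under a centred Gaussian measure (Royen 2014). This gives the first bound in (7). The second follows by translation, as in Lemma 1.

For $T\le T'\le2T$, apply Lemma 2 to $\mathcal A_T$ and $\mathcal A_{T'}$ with $M=\lfloor T/2\rfloor$. The distance is at most $CT^{-1/2}$. Summing over successive doublings proves convergence at the stated rate.

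By uniformity, it suffices to prove continuity for fixed $T$. If $G$ converges weakly, so does the pair consisting of $\xi(g)$ and the restriction of $Z$ to the annulus. Indeed, the covariances converge and (2) gives tightness. By Lemma 1, the minimum of $\xi(z_t)$ over the annulus has no atom at 0. Hence the conditional laws converge. ∎

This proves the existence of $\mathcal L=\mathcal L_{F_X}(g)$.

### 5.2 Preliminary results for the sample

Let $0<p<1$ and $0<\Delta<4/5$. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$, and its complement then holds *with overwhelming probability* (w.o.p.). These bounds will always be uniform over the points and cubes considered. Put
$$\lambda=k/2,\qquad\delta=\frac{\lambda}{nf(0)},\qquad\tau=\lambda^{1/2}\delta^{1-p}\asymp n^{(3/2-p)(\Delta-\Delta_p)},$$
$$u_i(h)=U_i/\delta-X_i^\top h,\qquad\xi_n^h(v)=\lambda^{-1/2}\sum_iv(u_i(h),X_i),\qquad S(h)=\xi_n^0(\phi_h).$$
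Then $\hat h=(\hat\beta-\beta_0)/\delta$ minimizes $S$, and $S(h+t)-S(h)=\xi_n^h(\phi_t)$. Given $X_i$, the density of $u_i(h)$ is at most $\lambda/n$.

Let $\mathcal B_r=\{h:\delta|h|\le rn^{-1/5}\}$. Since $f(s)=f(0)+O(s^2)$, this density equals
$$(\lambda/n)\{1+O(n^{-2/5})\}\qquad\text{for }h\in\mathcal B_3,\ \delta|u|\le n^{-1/5}.\tag{8}$$

For a small constant $\eta>0$, set $T=\lfloor\eta\log_2n\rfloor$, $L=2^T$ and $\epsilon=1/L$. Define
$$g_n(u)=2^{-1/2}\{1-\epsilon+\log\max(|u|,\epsilon)\}\mathbf 1\{|u|\le1\}.$$
Then $\int g_n\mathrm du=0$ and $\|g_n-g\|\le C\epsilon^{1/2}$.

**Lemma 4**

(a) *With probability tending to one, $\{h:S(h)\le0\}\subset\mathcal B_1$.*

(b) *On $\mathcal B_2$ the eigenvalues of the Hessian of $\mathbb ES$ lie in $[c\tau,C\tau]$.*

(c) *Let $\bar S=S-\mathbb ES$. W.o.p., for all $r\ge\lambda^{-1/2}$, all $h_0,\dots,h_d\in\mathcal B_2$ with diameter at most $r$, and all convex weights $a_l$,*
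$$\Big|\sum a_l\bar S(h_l)-\bar S\Big(\sum a_lh_l\Big)\Big|\le r^H\log n.$$

(d) *If a random $\tilde h$ satisfies $\mathbb P(|\tilde h-\hat h|\le\epsilon^{1/2})\to1$, then $k^{1/2}(\hat\zeta-1)=\xi_n^{\tilde h}(g_n)+o_p(1)$.*

*Proof* The even function $\Gamma(s)=\mathbb E(|U_1-s|^p-|U_1|^p)$ has
$$\Gamma'(s)=p\int_0^\infty u^{p-1}\{f(u-s)-f(u+s)\}\,\mathrm du>0\qquad(s>0).$$
Since $f'$ is bounded, continuous and integrable, $\Gamma''$ is continuous, with $\Gamma''(0)>0$. As $\mathbb ES(h)=\lambda^{-1/2}n\delta^{-p}\mathbb E\Gamma(\delta X_1^\top h)$, part (b) follows.

For (a), use $|U-s|^p-|U|^p\ge|s|^p-2\min(|U|,|s|)^p$ with $s=X_i^\top v$, $v=\delta h$. Divide by $|v|^p$ and average over $i$. With probability tending to one, the result is at least
$$c-2n^{-1}\sum_i\min(|U_i|/|v|,C_X)^p,$$
and is positive for all $v$ outside a fixed large ball. On that ball $\mathbb E\Gamma(X_1^\top v)\ge c|v|^2$. By Hoeffding's inequality on a fine net, the corresponding sample average differs from this expectation by at most $n^{-1/2}\log n$. This proves (a).

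In (c), write $u=u_i(\sum a_lh_l)$. Before centring, the $i$th summand is bounded by $C\lambda^{-1/2}\min(r^p,r^2|u|^{p-2})$, so the total variance is at most $Cr^{2H}$. Bernstein's inequality makes a deviation of $r^H(\log n)/2$ negligible. A union bound over a net of polynomial size, with Hölder continuity of $S$, proves (c).

For (d), let $N_h(y)=\#\{i:|u_i(h)|\le y\}$ and $V_h(y)=k^{-1/2}\{N_h(y)-ky\}$. Over a Vapnik–Chervonenkis class, with probability tending to one, every count differs from its mean $\nu$ by at most $C\{(\nu\log n)^{1/2}+\log n\}$ (Boucheron et al. 2005, Theorem 5.1). Apply this to slabs and differences of slabs. By (8), for $h,h'\in\mathcal B_2$ and $y,y'\le2$,
$$\begin{aligned}|V_h(y)|&\le C(y\log n)^{1/2}+n^{-c},\\ |V_h(y)-V_{h'}(y')|&\le C\{(|h-h'|+|y-y'|)\log n\}^{1/2}+n^{-c}.\end{aligned}\tag{9}$$

A union bound over the fits through $d$ observations shows that all nonzero $|u_i(\hat h)|$ exceed $y_0=n^{-d-2}$, with probability tending to one. They are almost surely distinct. So $y_1=R_{k+1}/\delta$ satisfies $N_{\hat h}(y_1)=k+d+1$, and (9) gives $y_1=1+O(n^{-c})$. From $k/\hat\zeta=\int_{y_0}^{y_1}\{N_{\hat h}(y)-d\}\mathrm dy/y$ and (9) we obtain
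$$\begin{aligned}k^{1/2}(1/\hat\zeta-1)&=\int_{y_0}^{y_1}V_{\hat h}(y)\frac{\mathrm dy}y-V_{\hat h}(y_1)+o_p(1)\\&=\int_\epsilon^1V_{\tilde h}(y)\frac{\mathrm dy}y-(1-\epsilon)V_{\tilde h}(1)+o_p(1)=-\xi_n^{\tilde h}(g_n)+o_p(1).\end{aligned}$$
This quantity is $O_p(\log n)$, so inversion gives (d). ∎

### 5.3 Proof of Theorem 1(i)

Choose $\eta$ so that $\tau\ge L^5$ and $\lambda\ge L^6$. Let $h^\circ$ minimize $S$ over $\mathcal B_2$, with $h^\circ=\hat h$ when $\hat h\in\mathcal B_2$. Partition $\mathbb R^d$ into cubes $\mathcal C$ of side $\epsilon$. Let $\mathcal C^-$ consist of the points of $\mathcal C$ at distance more than $\epsilon^2$ from its boundary. By averaging over translations, we can choose a nonrandom partition with $\sum_{\mathcal C}\mathbb P(h^\circ\in\mathcal C^-)\ge1-2d\epsilon$.

Fix a cube meeting $\mathcal B_2$, with centre $h$. Condition on the covariates, on $I=\{i:|u_i(h)|\le1\}$, and on $u_i(h)$ for $i\notin I$. Redraw the remaining residuals independently from their conditional law, and mark the resulting quantities with a prime. The redrawn sample has the same law as the original one.

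W.o.p. $|I|/k=1+o(1)$. By (8), the joint law of the redrawn residuals is within $O(k^{1/2}n^{-2/5})=o(1)$, in Hellinger distance, of that of independent uniform variables on $[-1,1]$. Hence $\xi_n'^{\,h}(g_n)$ is asymptotically $N(0,1)$ given the original sample, uniformly outside a negligible event.

Redrawing changes $S(h+t)-S(h)$ by a sum of $|I|$ conditionally independent centred terms, each bounded by $4\lambda^{-1/2}$. By Hoeffding's inequality and a net, the change is w.o.p. at most $\log n$ throughout $\mathcal B_2$. Therefore $S(h^{\circ\prime})-S(h^\circ)\le2\log n$.

Suppose that $r=|h^{\circ\prime}-h^\circ|\ge\epsilon^2$. The value of $S$ at the midpoint is at least $S(h^\circ)$, so Lemma 4(b,c) gives $c\tau r^2\le2(1+r^H)\log n$. This is impossible for large $n$, since $\tau\ge L^5$ and $H<2$. Thus $r<\epsilon^2$ w.o.p.

For Lipschitz $F:\mathbb R\to[0,1]$ it follows that
$$\begin{aligned}\mathbb E[F(\xi_n^h(g_n));h^\circ\in\mathcal C]&=\mathbb E[F(\xi_n'^{\,h}(g_n));h^{\circ\prime}\in\mathcal C]\\&\ge\Big\{\int F\,\mathrm d\Phi-o(1)\Big\}\mathbb P(h^\circ\in\mathcal C^-)-O(n^{-A}).\end{aligned}$$
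Sum over the polynomially many cubes, and apply the result to both $F$ and $1-F$. If $\tilde h$ is the centre of the cube containing $h^\circ$, this shows that $\xi_n^{\tilde h}(g_n)$ tends in law to $N(0,1)$. Lemma 4(a,d) completes the proof. ∎

### 5.4 Proof of Theorem 1(ii)

Now $\Delta<\Delta_p<2/3$. Choose $\eta$ so small that $\tau\le L^{-2}$, that $kL\le n^{3/4}$, and that $\lambda$ exceeds the fixed power of $L$ required in Step 2.

Let $\tilde h$ minimize $S$ over the grid $\Lambda=\epsilon\mathbb Z^d\cap\mathcal B_2$. Since $0\in\Lambda$, Lemma 4(a) gives $\mathbb P(\tilde h\in\mathcal B_1)\to1$. For $h\in\Lambda\cap\mathcal B_1$ put $\mathcal T=(\Lambda-h)\setminus\{0\}$. This set contains every nonzero point of $\epsilon\mathbb Z^d$ of norm at most $L$. Write $[t]=\min(|t|,L)$, $s_n=(\log n)^{-2}$ and
$$\mathcal D_h(s)=\{S(h+t)-S(h)\ge s[t]^H\text{ for all }t\in\mathcal T\}.$$
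Then $\mathcal D_h(s_n)\subset\{\tilde h=h\}\subset\mathcal D_h(0)$. We claim that, for Lipschitz $F:\mathbb R\to[0,1]$ and uniformly in $h$,
$$\mathbb E[F(\xi_n^h(g_n));\mathcal D_h(s_n)]\ge\Big\{\int F\,\mathrm d\mathcal L-o(1)\Big\}\mathbb P\mathcal D_h(0)-o(1/|\Lambda|).\tag{10}$$

We first deduce the theorem. Summing (10) over $h$, for both $F$ and $1-F$, shows that $\xi_n^{\tilde h}(g_n)$ tends in law to $\mathcal L$. Taking $F=1$ shows that $\mathcal D_{\tilde h}(s_n)$ holds with probability tending to one.

Now $\hat h$ is a convex combination of $d+1$ grid points with diameter at most $d^{1/2}\epsilon$. By Lemma 4(b,c), one of them, $h'$, satisfies
$$S(h')\le S(\hat h)+C\epsilon^H\log n\le S(\tilde h)+C\epsilon^H\log n.$$
On $\mathcal D_{\tilde h}(s_n)$ this forces $[h'-\tilde h]^H\le C\epsilon^H\log^3n$. Hence $|\hat h-\tilde h|\le\epsilon^{1/2}$, and Lemma 4(d) applies. It remains to prove (10).

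*Step 1: conditioning on the observations outside a slab.* Fix $h$. Condition on the covariates, on $I=\{i:|u_i(h)|\le L\}$, and on $u_i(h)$ for $i\notin I$. Define
$$\Pi v(u,x)=\Big\{v(u,x)-\frac1{2L}\int_{-L}^Lv(u',x)\,\mathrm du'\Big\}\mathbf 1\{|u|\le L\}.$$
Then $S(h+t)-S(h)=\xi_n^h(\Pi\phi_t)+B(t)$, where $B(t)=\xi_n^h(\phi_t-\Pi\phi_t)$ is determined by the conditioning.

Up to a linear function of $t$, $B(t)$ equals $\xi_n^h(\rho_t)$, where $\rho_t=(1-\Pi)(\phi_t-t^\top\psi)$. For $|t|\le cL$ we have $|\rho_t|\le C|t|^2\max(|u|,L)^{p-2}$. Also $\int\rho_t\mathrm du=0$, because $\psi$ is odd and $\int_{-R}^R\phi_t\mathrm du=O(R^{p-1})$. As $f$ is bounded and Lipschitz, the unconditional mean satisfies
$$|\mathbb E\xi_n^h(\rho_t)|\le C\lambda^{1/2}|t|^2\int|u|^{p-2}\min(1,\delta|u|)\,\mathrm du\le C\tau|t|^2 .$$
The variance is at most $C|t|^4L^{2H-4}$. Bernstein's inequality therefore gives, w.o.p. and for some vector $a$,
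$$|B(t)-a^\top t|\le|t|^2L^{H-2}\log n\le|t|^H(|t|/L)^\alpha\log n\qquad(t\in\mathcal T,\ |t|\le cL).\tag{11}$$

Let $G$ put mass $1/(kL)$ at each $X_i$ with $i\in I$. By (8) and Bernstein's inequality, w.o.p. $G$ meets the conditions of Sect. 5.1 and is within $o(1)$ of $F_X$ in bounded Lipschitz distance. Fix conditioning values for which these statements and (11) hold.

The variables $u_i(h)$, $i\in I$, are conditionally independent, with densities $(2L)^{-1}\{1+O(n^{-2/5})\}$ on $[-L,L]$. Moreover $|I|\le2n^{3/4}$. By Hoeffding's inequality, their log likelihood ratio with respect to independent uniforms is $o(1)$ w.o.p. under either law. Replacing them by uniforms changes each expectation in (10) only by a factor $1+o(1)$ and a negligible term. We make this replacement.

*Step 2: Gaussian coupling.* For $v=\Pi v$, the variables $\xi_n^h(v)$ are now centred, with the covariances of white noise $\xi$ on $L^2(\mathrm du\otimes G)$. We couple the two so that, w.o.p.,
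$$|\xi_n^h(v)-\xi(v)|\le L^{-3}\quad\text{for all }v\in\mathcal V=\{g_n\}\cup\{\Pi\phi_t:t\in\mathcal T\}.\tag{12}$$
The construction follows Berthet and Mason (2006).

The functions in $\mathcal V$ are bounded by $CL$, and $\Pi\phi_t$ depends on $(x,t)$ only through $s=x^\top t$. Changing $s$ to $s'$ changes it by at most $2|s-s'|^p$. The change is also at most $CLR^{p-1}$ if $|s|,|s'|\ge R\ge2L$. So $s$ can be truncated at a fixed power of $L$ with uniform error $L^{-6}$. Truncated linear functions form a VC-subgraph class, and so have polynomial $L^2$ covering numbers, uniformly in the measure (van der Vaart and Wellner 1996, Theorem 2.6.7). Thus $\mathcal V$ contains an $L^{-4}$-net of size at most $L^C$, where $C$ does not depend on $\eta$.

We use the inequality of Zaitsev (1987) in the form given by Berthet and Mason (2006, (1.1)). A sum of independent centred vectors in $\mathbb R^N$, each of norm at most $\omega$, can be coupled to a centred Gaussian vector with the same covariance so that their distance exceeds $r$ with probability at most $CN^2\exp\{-cr/(N^2\omega)\}$. Here $C,c$ are absolute.

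Apply this to the net, with $r=L^{-4}$ and $\omega=CL(N/\lambda)^{1/2}$. The probability is negligible if $\lambda$ exceeds a large enough power of $L$. Extend the Gaussian vector to a white noise. The difference between a member of $\mathcal V$ and its net point contributes variance at most $L^{-8}$. Bernstein's inequality, the Gaussian tail bound and a union bound now give (12).

Define
$$\mathcal A(s)=\{\xi(\Pi\phi_t)+B(t)\ge s[t]^H\text{ for all }t\in\mathcal T\}.$$
Since $[t]^H\ge L^{-3/2}$, outside a negligible event we have
$$\mathcal A(2s_n)\subset\mathcal D_h(s_n),\qquad\mathcal D_h(0)\subset\mathcal A(-s_n),\qquad\xi_n^h(g_n)=\xi(g)+o(1).\tag{13}$$

*Step 3: reduction to a system.* If $p>1/2$, let $\Pi_1$ be the orthogonal projection onto the span of the components of $\Pi\psi$. If $p<1/2$, let $\Pi_1=0$. Put $\Pi'=(1-\Pi_1)\Pi$, so that $\Pi'\phi_t=\Pi'\phi^\circ_t$, and define
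$$v_t=\Pi'\phi_t/[t]^H,\qquad B'(t)=B(t)+\xi(\Pi_1\Pi\phi_t).$$
The constraints of $\mathcal A(s)$ read $\xi(v_t)\ge s-B'(t)/[t]^H$.

Condition further on the restriction of $\xi$ to the range of $\Pi_1$. This restriction is independent of the $\xi(v_t)$ and of $\xi(g)$, since $\Pi'g=g$. We may therefore treat $B'$ as fixed, while continuing to regard $\xi$ as an unconditioned white noise.

Assign $t$ the level $\lfloor\log_2[t]\rfloor$. We check (5). Its last two conditions follow from (3), since $\Pi'q_j=q_j$ for $j\le T$.

For the first condition, note that $L^{-1/2}\mathbf 1\{|u|\le L\}$ and all unit vectors in the range of $\Pi_1$ are bounded by $Ce_{T,2\alpha}$. If $|t|\ge L$, the bound $|\Pi\phi_t|\le CL^p$ gives $|v_t|\le Ce_{T,2\alpha}$. If $|t|<L$, then (1) and $\int e_{j,2\alpha}e_{T,2\alpha}\mathrm du\le C2^{-\alpha(T-j)}$ give
$$|v_t-z_t|+|\Pi_1z_t|\le C(|t|/L)^\alpha e_{T,2\alpha}\le Ce_{j(t),\alpha}.\tag{14}$$
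So $\mathcal A(s)$ comes from a system of width $T$.

By (11) and (14), outside a negligible set of conditioning values there is a vector $a'$ with
$$|B'(t)-a'^\top t|\le2|t|^H(|t|/L)^\alpha\log n\qquad(t\in\mathcal T,\ |t|\le cL).\tag{15}$$

*Step 4: the middle scales.* Fix $A$ with $n^{-A}|\Lambda|\to0$. Conditioning values for which $\mathbb P\mathcal A(-s_n)<n^{-A}$ are absorbed by the last term of (10). Assume therefore that $\mathbb P\mathcal A(-s_n)\ge n^{-A}$.

The event $\max_t|\xi(v_t)|\le\log n$ holds w.o.p., so it meets $\mathcal A(-s_n)$. By (15), this implies $a'^\top t\ge-C|t|^H\log n$ for all $t\in\mathcal T$ with $|t|\le cL$. Take $t$ in both directions along each coordinate axis, with length $r\asymp L$ if $H<1$ and $r=\epsilon$ if $H>1$. We obtain $|a'|\le Cr^{H-1}\log n$. Since $|H-1|=2\alpha$, it follows with $T_1=\lfloor T/2\rfloor$ that
$$|B'(t)|\le L^{-\alpha/3}|t|^H\qquad(t\in\mathcal T,\ |j(t)|\le T_1+1).\tag{16}$$

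Form a new system, with events $\tilde{\mathcal A}(s)$, by replacing the constraints at levels $|j|\le T_1$ with those of $\mathcal A_{T_1}$. By (14), w.o.p. $|\xi(v_t)-\xi(z_t)|\le L^{-c}$ for all grid points in (16). Moving any $t$ with $|j(t)|\le T_1$ to its nearest grid point is a relative change of $O(L^{-1/2})$. W.o.p. this changes $\xi(z_t)$ by at most $L^{-c}$, uniformly in $t$, by (2), self-similarity, Dudley's bound and Gaussian concentration. Together with (16), these estimates give, outside a negligible event,
$$\tilde{\mathcal A}(3s_n)\subset\mathcal A(2s_n)\subset\mathcal A(-s_n)\subset\tilde{\mathcal A}(-2s_n).$$

The last event has probability at least $n^{-A}/2$. By Lemma 1 and the bound $(\log\Phi)'(x)\le1+\max(-x,0)$, the logarithms of the probabilities of the first and last events differ by $O\{s_n(T\log n)^{1/2}\}=o(1)$. Consequently
$$\mathbb E[F(\xi(g));\mathcal A(2s_n)]\ge\big[\mathbb E\{F(\xi(g))\mid\tilde{\mathcal A}\}-o(1)\big]\,\mathbb P\mathcal A(-s_n).$$

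Apply Lemma 2 to $\tilde{\mathcal A}$ and $\mathcal A_{T_1}$, with $M=\lfloor T_1/2\rfloor$ and $J=O(T)$, and then apply Lemma 3. The conditional expectation above equals $\int F\mathrm d\mathcal L+o(1)$, uniformly. Integrating over the conditioning and using (13) proves (10). ∎

### 5.5 Proof of Theorem 2

Take $G=F_X$, and let $T\to\infty$ with $d$ fixed. Let $m(w)$ be the mean of $\mathcal L_G(w)$. It is linear in $w$. By Lemmas 2 and 3, it is a uniform limit of continuous functionals on each set $\{|w|\le Ce_{0,1/4}\}$, and so is continuous there in the norm of $\mathcal H$.

*The form of the mean.* The unitary map $w\mapsto w^{(r)}=r^{-1/2}w(\cdot/r,\cdot)$ sends $z_t$ to $z_{rt}$. Hence $\xi(w^{(r)})$ given $\mathcal A_T$ has the law of $\xi(w)$ given positivity of $Z$ on the annulus rescaled by $1/r$. Comparing this system with $\mathcal A_T$ by Lemma 2 gives
$$|\mathbb E\{\xi(w^{(r)})\mid\mathcal A_T\}-m(w)|\le\frac{CT^{1/2}}{T-|\log_2r|}\qquad(|\log_2r|\le T-8).\tag{17}$$
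Thus $m(w^{(r)})=m(w)$, and so $m(\mathbf 1\{|u|\le r\})=4\mu r^{1/2}$ for some constant $\mu$. Approximation by even step functions gives $m(w)=\mu\int w(u)|u|^{-1/2}\mathrm du$ for $w=g$ and $w=q$. That is,
$$b=2\sqrt2\,\mu,\qquad m(q)=\tfrac83(\sqrt2-1)\mu .$$
It therefore suffices to show that $m(q)$ has order $d^{1/2}$.

Apply (17) to the terms $q_j$ of $Q$ with $|j|\le T-T^{2/3}$. Bound the sum of the other terms by (4) and the last assertion of Lemma 2. This yields
$$\mathbb E\{\xi(Q)\mid\mathcal A_T\}=2Tm(q)+o(T).\tag{18}$$
By Lemma 2, (4) and (7), the left side is at most $C(1+\sigma)T$, with $C$ absolute. Since $\sigma\le C(p,K)d^{1/2}$, the upper bound on $b$ follows.

*The cost of positivity.* We next show that
$$-\log\mathbb P\mathcal A_T\ge dT\log2-o(T).\tag{19}$$
The argument counts candidate minimizers, in the spirit of Molchan (1999, 2017).

Let $Z_h(t)=\xi\{\phi_t^\circ(u-x^\top h,x)\}$, a field with the same law as $Z$. If $p<1/2$, then $Z_h(t)=Z(h+t)-Z(h)$. If $p>1/2$, then $Z_h(t)=Z(h+t)-Z(h)-t^\top Z'(h)$, where $Z'(h)=\xi\{\psi(u-x^\top h,x)-\psi(u,x)\}$. The coordinates of $Z'(h)$ have standard deviations $O(|h|^{H-1})$.

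There are at least $c4^{dT}$ points $h\in2^{-T}\mathbb Z^d$ with $|h|\le2^T$. Call such a point good if $Z_h(t)\ge|t|^H/T$ whenever $2^{-T}\le|t|\le2^{T+1}$. Each is good with probability $\mathbb P\mathcal A_T(1/T)$. Two distinct good points satisfy
$$Z_h(h'-h)+Z_{h'}(h-h')\ge2|h-h'|^H/T .$$

If $p<1/2$, the left side is zero, so at most one point is good. If $p>1/2$, it equals $(h'-h)^\top\{Z'(h')-Z'(h)\}$. The values of $Z'$ at good points are then separated by at least $2^{-T(H-1)}/T$. Also $\mathbb E\max_h|Z'(h)|^d\le C(T^{1/2}2^{T(H-1)})^d$. Since $H-1<1/2$, a volume comparison bounds the expected number of good points by $CT^{3d/2}2^{dT}$.

In both cases $\mathbb P\mathcal A_T(1/T)\le CT^{3d/2}2^{-dT}$, and Lemma 1 gives (19).

*The lower bound.* For $v\in\mathcal H$, the Cameron–Martin formula gives
$$\Psi_v(a):=\log\mathbb P(\xi+av\in\mathcal A_T)=\log\mathbb P\mathcal A_T+\log\mathbb E\{e^{a\xi(v)}\mid\mathcal A_T\}-a^2\|v\|^2/2 .$$
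This function is concave, because $\mathcal A_T$ is convex and Gaussian measures are log-concave. By (7) and (19),
$$\sigma\,\mathbb E\{\xi(Q)\mid\mathcal A_T\}=\sigma\Psi_Q'(0)\ge\Psi_Q(\sigma)-\Psi_Q(0)\ge T(d\log2+2\log0.9)-o(T).$$
With (18) this gives $m(q)\ge d/(5\sigma)\ge c(p,K)d^{1/2}$, as required.

Finally, concavity of $\Psi_g$ and $\|g\|=1$ give
$$\log\mathbb E\{e^{a\xi(g)}\mid\mathcal A_T\}\le a\,\mathbb E\{\xi(g)\mid\mathcal A_T\}+a^2/2.$$
Lemma 3 and Fatou's lemma yield the exponential bound. ∎
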